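# Degrees of Freedom in Low Rank Matrix Estimation by One Integration by Parts

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, self-contained proof of Yuan's unbiased estimator of the degrees of freedom for rank constrained estimation of a Gaussian mean matrix. Existing proofs compute the divergence of the truncated singular value decomposition. They must then show separately that Stein's lemma applies to this discontinuous map. We avoid both steps by integrating by parts in one singular value while the singular vectors are held fixed. The Jacobian of the singular value decomposition, which we derive in full, is an explicit polynomial. Its logarithmic derivative gives the formula, and its zeros remove the boundary terms. The same argument covers nuclear norm penalization and reduced rank regression.

**Keywords:** Degrees of freedom, integration by parts, Jacobian, low rank matrix approximation, nuclear norm penalization, reduced rank regression, singular value decomposition.

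## 1 Introduction

Truncating the singular value decomposition is a standard way to estimate a low rank matrix from noisy data. To choose the rank by a criterion such as $C_p$ or generalized cross-validation, one needs the degrees of freedom of the estimator (see, e.g., Efron, 2004). Yuan (2011) found an explicit unbiased estimator of this quantity: the number of free parameters plus a correction determined by the singular values. He derived it by computing the divergence of the matrix estimator through contour integrals and then appealing to the lemma of Stein (1981). Candès, Sing-Long and Trzasko (2013) and Mukherjee, Chen, Wang and Zhu (2015) computed the divergence by differentiating singular values and vectors. Calculations of this kind go back to Stein (1974).

Knowing the divergence does not by itself establish unbiasedness. The best rank $K$ approximation is discontinuous where the $K$th and $(K+1)$st singular values meet at a positive value, and Stein's identity can fail for discontinuous maps. For example, keeping whichever of two independent standard normal variables is larger in absolute value has divergence $1$ almost everywhere, but $1+2/\pi$ degrees of freedom (Hansen and Sokol, 2014).

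Complete proofs of Yuan's theorem were supplied by Hansen (2018) and by Mazumder and Weng (2020). The latter smooth the estimator by Gaussian convolution and pass to a limit. Hansen's proof, the simplest complete one known to us, has four ingredients:

- smoothness of singular values and vectors away from ties;
- the divergence formula, taken from the papers above;
- a dimension count showing that the matrices with ties are null for the Hausdorff measure of codimension one;
- a version of Stein's lemma that tolerates such an exceptional set, obtained through weak differentiability and a truncation argument.

The proof given here replaces these by the determinant of a block diagonal matrix, with blocks of size at most two, and an integration by parts on an interval. In singular value coordinates the only functions to be differentiated are a polynomial and the Gaussian density, so the regularity of the estimator never enters. The block diagonal matrix describes the linear system that Candès et al. (2013) solve as the first step toward the divergence. We need only its determinant.

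Both tools are classical. The Jacobian of the singular value decomposition is well known in multivariate analysis (see, e.g., James, 1954; Edelman and Rao, 2005), and our derivation of it is the usual one. Integration by parts over ordered eigenvalues was used by Sheena (1995) to estimate the risk of orthogonally invariant covariance estimators, and our argument adapts that idea to a mean matrix. In related work, Zidek (1978) derived unbiased risk estimates for equivariant estimators of a mean matrix from zonal polynomial expansions, and Mazumder and Weng (2020) used the Wishart eigenvalue density in their limiting arguments. What we add is the observation that, with the singular vectors held fixed, one integration by parts yields both the formula and its validity for an arbitrary mean. The formulas themselves are not new.

Section 2 states the main theorem and its counterpart for nuclear norm penalization. Section 3 treats reduced rank regression. The proofs are collected in Section 4, where Section 4.1 contains the entire proof of the main theorem.

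## 2 The Canonical Model

We observe the $m_1\times m_2$ matrix $Y=M+E$, where $M$ is fixed and the entries of $E$ are independent $\mathrm N(0,\tau^2)$ with $\tau>0$. Nothing is assumed about the rank or the singular values of $M$. Transposing if necessary, we take $m_1\le m_2$. Write the singular value decomposition as

$$Y=U\Sigma V^{\mathsf T}=\sum_{k=1}^{m_1}\sigma_k\mathbf u_k\mathbf v_k^{\mathsf T},\qquad \Sigma=\mathrm{diag}(\sigma_1,\ldots,\sigma_{m_1}).$$

With probability one, $\sigma_1>\cdots>\sigma_{m_1}>0$ (see Lemma 5), and then each matrix $\mathbf u_k\mathbf v_k^{\mathsf T}$ is determined by $Y$.

### 2.1 Degrees of Freedom

Let $\langle A,B\rangle=\mathrm{trace}(A^{\mathsf T}B)$, with associated norm $\|\cdot\|_{\mathrm F}$. A square integrable estimator $\hat M$ has degrees of freedom

$$\mathrm{df}(\hat M)=\frac1{\tau^2}\sum_{i,j}\mathrm{cov}(\hat M_{ij},E_{ij})=\frac1{\tau^2}\,\mathbb E\langle\hat M,E\rangle .$$

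A statistic is unbiased for $\mathrm{df}(\hat M)$ if, for every $M$ and $\tau$, it is integrable and has this expectation. All estimators below are bounded in norm by a multiple of $\|Y\|_{\mathrm F}$, so their degrees of freedom are well defined.

### 2.2 Rank Constrained Estimator and Its Degrees of Freedom

For $0\le K\le m_1$, the Eckart–Young theorem identifies the minimizer of $\|A-Y\|_{\mathrm F}$ over matrices of rank at most $K$ as

$$\hat M^{\rm rank}(K)=\sum_{k=1}^K\sigma_k\mathbf u_k\mathbf v_k^{\mathsf T}.$$

The following is Theorem 1 of Yuan (2011).

**Theorem 1** *For each fixed $K\in\{0,\ldots,m_1\}$, the statistic*

$$\widehat{\mathrm{df}}(\hat M^{\rm rank}(K))=(m_1+m_2-K)K+2\sum_{k=1}^K\sum_{l=K+1}^{m_1}\frac{\sigma_l^2}{\sigma_k^2-\sigma_l^2}\tag{1}$$

*is unbiased for $\mathrm{df}(\hat M^{\rm rank}(K))$.*

The proof rests on the polynomial

$$w(\sigma)=\prod_{k=1}^{m_1}\sigma_k^{m_2-m_1}\prod_{k<l}(\sigma_k^2-\sigma_l^2),\tag{2}$$

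which plays the role for matrices that $r^{d-1}$ plays for polar coordinates in $\mathbb R^d$. With $\partial_k=\partial/\partial\sigma_k$, we shall see that (1) equals $w^{-1}\sum_{k\le K}\partial_k(\sigma_kw)$. The discontinuities of the estimator contribute nothing because $w$ vanishes at ties.

A small case can be checked by hand. Take $m_1=m_2=2$, $K=1$, $M=0$ and $\tau=1$, and write $(\sigma_1,\sigma_2)=(r\cos t,r\sin t)$. By Lemma 5, $t$ has density $2\cos2t$ on $(0,\pi/4)$ and is independent of $r^2\sim\chi_4^2$. The definition gives $\mathrm{df}=\mathbb E\sigma_1^2=4\,\mathbb E\cos^2t=2+\pi/2$. The statistic (1) equals $2+1/\cos2t$, whose mean is also $2+\pi/2$. The parameter count is $3$.

### 2.3 Singular Value Shrinkage and Its Degrees of Freedom

The argument also applies when the singular values are shrunk.

**Theorem 2** *Let $f_1,\ldots,f_{m_1}:[0,\infty)\to\mathbb R$ be Lipschitz functions that vanish at zero, and let $\hat M=\sum_kf_k(\sigma_k)\mathbf u_k\mathbf v_k^{\mathsf T}$. Then*

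$$\widehat{\mathrm{df}}(\hat M)=\sum_{k=1}^{m_1}\left\{f_k'(\sigma_k)+f_k(\sigma_k)\left(\frac{m_2-m_1}{\sigma_k}+\sum_{l\ne k}\frac{2\sigma_k}{\sigma_k^2-\sigma_l^2}\right)\right\}\tag{3}$$

*is unbiased for $\mathrm{df}(\hat M)$.*

Expression (3) is the divergence found by Candès et al. (2013). Hansen (2018) treats its unbiasedness for continuously differentiable $f_k$ that are nondecreasing and satisfy $f_1\ge\cdots\ge f_{m_1}$. Theorem 2 requires neither monotonicity condition.

The minimizer of $\frac12\|A-Y\|_{\mathrm F}^2+\lambda\|A\|_*$, where $\|\cdot\|_*$ is the nuclear norm, is

$$\hat M^{\rm nuclear}(\lambda)=\sum_{k=1}^{m_1}(\sigma_k-\lambda)_+\mathbf u_k\mathbf v_k^{\mathsf T}.$$

We thus recover Theorem 2 of Yuan (2011).

**Corollary 3** *Fix $\lambda\ge0$, and let $K$ be the number of singular values of $Y$ that exceed $\lambda$. Then*

$$\begin{aligned}\widehat{\mathrm{df}}(\hat M^{\rm nuclear}(\lambda))={}&(m_1+m_2-K)K+2\sum_{k=1}^K\sum_{l=K+1}^{m_1}\frac{\sigma_l^2}{\sigma_k^2-\sigma_l^2}\\&-\lambda(m_2-m_1)\sum_{k=1}^K\frac1{\sigma_k}-2\lambda\sum_{k=1}^K\sum_{l\ne k}\frac{\sigma_k}{\sigma_k^2-\sigma_l^2}\end{aligned}\tag{4}$$

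*is unbiased for $\mathrm{df}(\hat M^{\rm nuclear}(\lambda))$.*

## 3 Reduced Rank Regression

Now let $Y=XM+E$, where $X$ is a fixed $n\times p$ matrix of rank $r\ge1$, $M$ is $p\times q$, and $E$ has independent $\mathrm N(0,\tau^2)$ entries. Let $\hat M^{\rm RR}(K)$ minimize $\|Y-XA\|_{\mathrm F}$ over matrices $A$ of rank at most $K$. Its degrees of freedom are those of the fitted values, namely $\tau^{-2}\,\mathbb E\langle X\hat M^{\rm RR}(K),E\rangle$.

**Theorem 4** *Let $P$ be the orthogonal projection onto the column space of $X$, let $m=\min\{r,q\}$, and let $\lambda_1\ge\cdots\ge\lambda_m$ be the $m$ largest eigenvalues of $Y^{\mathsf T}PY$. For $0\le K\le m$, the statistic*

$$\widehat{\mathrm{df}}(\hat M^{\rm RR}(K))=(r+q-K)K+2\sum_{k=1}^K\sum_{l=K+1}^m\frac{\lambda_l}{\lambda_k-\lambda_l}$$

*is unbiased for the degrees of freedom of $\hat M^{\rm RR}(K)$.*

The case $r=p$ is Theorem 4 of Yuan (2011). For general $r$, see Mukherjee et al. (2015) and Mazumder and Weng (2020). Yuan also studies matrix completion, which has a different sampling model and is not considered here.

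## 4 Proofs

### 4.1 Proof of Theorem 1

We first write Lebesgue measure in singular value coordinates. Let

$$\mathcal F=\{(U,V)\in\mathbb R^{m_1\times m_1}\times\mathbb R^{m_2\times m_1}:U^{\mathsf T}U=V^{\mathsf T}V=\mathbf I\},\qquad \mathcal S=\{\sigma:\sigma_1>\cdots>\sigma_{m_1}>0\}.$$

**Lemma 5** *Almost every $m_1\times m_2$ matrix has its vector of singular values in $\mathcal S$. Moreover, there is a finite measure $\nu$ on $\mathcal F$ such that, for every Borel function $h$ that is nonnegative or integrable,*

$$\int h(Y)\,dY=\int_{\mathcal F}\int_{\mathcal S}h(U\Sigma V^{\mathsf T})\,w(\sigma)\,d\sigma\,d\nu(U,V).$$

*Proof.* The determinant of $YY^{\mathsf T}$ and the discriminant of its characteristic polynomial are nonzero polynomials in $Y$, so they vanish only on a null set. The map $(U,V,\sigma)\mapsto U\Sigma V^{\mathsf T}$ sends $\mathcal F\times\mathcal S$ onto the complement of that set. It is exactly $2^{m_1}$-to-one, since each pair $(\mathbf u_k,\mathbf v_k)$ is determined up to a common sign.

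To find its Jacobian, complete $V$ to an orthogonal matrix $[V,V_\perp]$. The tangent vectors to the compact manifold $\mathcal F$ at $(U,V)$ are $(UA,\,VB+V_\perp C)$, with $A,B$ skew-symmetric and $C\in\mathbb R^{(m_2-m_1)\times m_1}$. The numbers $\sqrt2A_{kl}$, $\sqrt2B_{kl}$ $(k<l)$ and $C_{jk}$ are orthonormal coordinates on this tangent space. If $\Sigma$ moves with diagonal velocity $D$, the product rule shows that $U\Sigma V^{\mathsf T}$ moves with velocity

$$U\,\big[\,D+A\Sigma-\Sigma B,\ \ \Sigma C^{\mathsf T}\,\big]\,[V,V_\perp]^{\mathsf T}.$$

The two outer factors are orthogonal and preserve volume. The middle factor has entry $D_{kk}$ in position $(k,k)$ and entry $\sigma_kC_{jk}$ in position $(k,m_1+j)$. For $k<l$, its entries in positions $(k,l)$ and $(l,k)$ are

$$\begin{pmatrix}\sigma_l&-\sigma_k\\-\sigma_k&\sigma_l\end{pmatrix}\begin{pmatrix}A_{kl}\\B_{kl}\end{pmatrix}.$$

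The differential is therefore block diagonal, and its absolute determinant is $2^{-m_1(m_1-1)/2}\,w(\sigma)>0$. The change of variables formula gives the claim, with $\nu$ equal to $2^{-m_1(m_1+1)/2}$ times the surface measure on $\mathcal F$ (counting measure if $m_2=1$). ∎

Let $\varphi$ denote the density of $Y$ evaluated at $U\Sigma V^{\mathsf T}$. It is a constant multiple of $\exp(-\|U\Sigma V^{\mathsf T}-M\|_{\mathrm F}^2/2\tau^2)$, so with $U$ and $V$ held fixed,

$$\partial_k\varphi=-\tau^{-2}\,\langle\mathbf u_k\mathbf v_k^{\mathsf T},\,U\Sigma V^{\mathsf T}-M\rangle\,\varphi.\tag{5}$$

Since $\|U\Sigma V^{\mathsf T}\|_{\mathrm F}=\|\sigma\|$, both $\varphi$ and $|\partial_k\varphi|$ are at most $c\exp(-\|\sigma\|^2/4\tau^2)$, where $c$ does not depend on $(U,V,\sigma)$. Their products with any polynomial in $\sigma$ are therefore integrable on $\mathcal F\times\mathcal S$.

With all other variables fixed, $\sigma_k$ ranges over the interval $(\sigma_{k+1},\sigma_{k-1})$, where $\sigma_0=\infty$ and $\sigma_{m_1+1}=0$. By (2), the polynomial $\sigma_kw$ vanishes at each finite endpoint, and $\sigma_kw\varphi\to0$ at infinity. Integration by parts in $\sigma_k$ thus produces no boundary terms. By Lemma 5, (5) and Fubini's theorem,

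$$\frac1{\tau^2}\,\mathbb E\langle\sigma_k\mathbf u_k\mathbf v_k^{\mathsf T},E\rangle
=-\iint\sigma_kw\,\partial_k\varphi\,d\sigma\,d\nu
=\iint\partial_k(\sigma_kw)\,\varphi\,d\sigma\,d\nu
=\mathbb E\,\frac{\partial_k(\sigma_kw)}{w}.\tag{6}$$

The last expectation converges absolutely because $\partial_k(\sigma_kw)$ is a polynomial. Summing over $k\le K$ shows that $\sum_{k\le K}\partial_k(\sigma_kw)/w$ is unbiased for $\mathrm{df}(\hat M^{\rm rank}(K))$.

It remains to evaluate this sum. From (2),

$$\frac{\partial_k(\sigma_kw)}{w}=m_2-m_1+1+\sum_{l\ne k}\frac{2\sigma_k^2}{\sigma_k^2-\sigma_l^2}=m_2+\sum_{l\ne k}\frac{\sigma_k^2+\sigma_l^2}{\sigma_k^2-\sigma_l^2}.$$

The last summand is antisymmetric in $(k,l)$, so the terms with $k,l\le K$ cancel. Hence

$$\sum_{k=1}^K\frac{\partial_k(\sigma_kw)}{w}=m_2K+\sum_{k=1}^K\sum_{l=K+1}^{m_1}\left(1+\frac{2\sigma_l^2}{\sigma_k^2-\sigma_l^2}\right),\tag{7}$$

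which is (1). ∎

### 4.2 Proof of Theorem 2

The function $f_k(\sigma_k)w$ is absolutely continuous in $\sigma_k$ on bounded intervals and vanishes at each finite endpoint of $(\sigma_{k+1},\sigma_{k-1})$. Both it and its almost everywhere derivative are bounded by polynomials in $\sigma$. Also, $\sigma_k$ has a density by Lemma 5, so $f_k'(\sigma_k)$ exists almost surely. We may therefore replace $\sigma_kw$ by $f_k(\sigma_k)w$ in (6), obtaining

$$\frac1{\tau^2}\,\mathbb E\langle f_k(\sigma_k)\mathbf u_k\mathbf v_k^{\mathsf T},E\rangle=\mathbb E\left\{f_k'(\sigma_k)+f_k(\sigma_k)\frac{\partial_kw}{w}\right\},$$

again with absolute convergence. By (2),

$$\frac{\partial_kw}{w}=\frac{m_2-m_1}{\sigma_k}+\sum_{l\ne k}\frac{2\sigma_k}{\sigma_k^2-\sigma_l^2}.\tag{8}$$

Summing over $k$ gives the theorem. ∎

### 4.3 Proof of Corollary 3

Take $f_k(t)=(t-\lambda)_+$ in Theorem 2. Almost surely no singular value equals $\lambda$, and (3) becomes

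$$\sum_{k=1}^K\left\{1+(\sigma_k-\lambda)\frac{\partial_kw}{w}\right\}=\sum_{k=1}^K\frac{\partial_k(\sigma_kw)}{w}-\lambda\sum_{k=1}^K\frac{\partial_kw}{w}.$$

Identities (7) and (8) hold pointwise, so they apply although $K$ is now random. Substituting them gives (4). ∎

### 4.4 Proof of Theorem 4

We use the same reduction to the canonical model as Yuan (2011) and Mazumder and Weng (2020). Write $P=WW^{\mathsf T}$, where $W$ is $n\times r$ with orthonormal columns. Put $Z=W^{\mathsf T}Y=W^{\mathsf T}XM+W^{\mathsf T}E$. The entries of $W^{\mathsf T}E$ are independent $\mathrm N(0,\tau^2)$.

The matrices $XA$ with $\mathrm{rank}(A)\le K$ are exactly the matrices $WG$ with $G\in\mathbb R^{r\times q}$ and $\mathrm{rank}(G)\le K$. Indeed, take $G=W^{\mathsf T}XA$ in one direction and $A=X^\dagger WG$ in the other, where $X^\dagger$ is the Moore–Penrose inverse. Since

$$\|Y-WG\|_{\mathrm F}^2=\|Y-PY\|_{\mathrm F}^2+\|Z-G\|_{\mathrm F}^2,$$

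we have $X\hat M^{\rm RR}(K)=WZ(K)$, where $Z(K)$ is the best rank $K$ approximation of $Z$. Consequently

$$\langle X\hat M^{\rm RR}(K),E\rangle=\langle Z(K),W^{\mathsf T}E\rangle.$$

Apply Theorem 1 to $Z$, or to $Z^{\mathsf T}$ if $r>q$. The squared singular values of $Z$ are $\lambda_1,\ldots,\lambda_m$ because $Z^{\mathsf T}Z=Y^{\mathsf T}PY$. ∎
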